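# The cost of basis pursuit in stable sparse disjointed recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vectors supported within a $d$-disjointed set of exactly $s$ indices out of $N$ can be recovered by nonconvex algorithms from a number of measurements of order $s\ln(e(N-d(s-1))/s)$. We ask whether plain $\ell_1$-minimization reaches this number when the matrix is freely designed and stability is required, in the sense of the stable null space property. First, we construct matrices for which it does, up to an additive excess of $\alpha(s)^{O(\alpha(s))}s$, where $\alpha$ is the inverse Ackermann function. Next, we show that some excess is unavoidable. For $d=s$ and $N=s(s+1)$, a nonconvex decoder is stable with $O(s)$ measurements, whereas no matrices with $O(s)$ rows make $\ell_1$-minimization stable. The overhead is therefore unbounded, yet it grows more slowly than any iterated logarithm.

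*Key words and phrases:* sparse vectors, disjointed vectors, basis pursuit, stable null space property, Ruzsa–Szemerédi graphs, inverse Ackermann function.

## 1 Introduction and Main Result

This note concerns the recovery of sparse disjointed vectors $\mathbf x\in\mathbb C^N$ from $\mathbf{Ax}\in\mathbb C^m$ by basis pursuit, i.e., by $\ell_1$-minimization. A set is $d$-disjointed if its distinct elements differ by more than $d$. For $N\ge s+d(s-1)$, let $\mathcal D$ be the collection of $d$-disjointed subsets of $[\![1:N]\!]$ of size exactly $s$. Vectors supported within a member of $\mathcal D$ form the spike train model of Hegde, Duarte, and Cevher [11]. Greedy algorithms adapted to this model succeed with a number of measurements of order

$$m_{\mathsf{spa\&dis}}:=s\ln(et),\qquad t:=\frac{N-d(s-1)}{s}.\tag{1}$$

Foucart, Minner, and Needham [8] proved that this order is optimal for robust recovery from noninflating measurements, i.e., those obeying $\|\mathbf{Az}\|_2\le c\|\mathbf z\|_2$ on the model. They set basis pursuit aside, because with Gaussian matrices it needs order $s\ln(eN/s)$ measurements even for a single vector [3]. We examine whether a better matrix lets it reach (1).

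Put $\sigma(\mathbf x):=\min_{S\in\mathcal D}\|\mathbf x_{\overline S}\|_1$. We say that $\mathbf A$ makes basis pursuit *stable with constant* $\Gamma$ if

$$\|\mathbf x-\mathbf z\|_1\le\Gamma\sigma(\mathbf x)\qquad\text{whenever }\mathbf{Az}=\mathbf{Ax}\text{ and }\|\mathbf z\|_1\le\|\mathbf x\|_1.\tag{2}$$

The estimate is imposed on every feasible vector that is at least as good as $\mathbf x$, not only on exact minimizers. It amounts to the stable null space property relative to $\mathcal D$. Let $m_{\mathsf{bp}}(\Gamma)$ be the least number of rows of such a matrix, with no other restriction on $\mathbf A$.

Set $F_0(n)=n+1$, and let $F_{k+1}(n)$ be the $n$-fold iterate of $F_k$ at $n$. We use the version $\alpha(s):=\min\{k\ge2:F_k(2)\ge s\}$ of the inverse Ackermann function.

**Theorem 1.** Fix $\Gamma\ge4$.

(a) There are a constant $c_\Gamma>0$ and an absolute constant $C$ such that, for all admissible $N,s,d$,
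$$c_\Gamma\,m_{\mathsf{spa\&dis}}\le m_{\mathsf{bp}}(\Gamma)\le C\,m_{\mathsf{spa\&dis}}+\alpha(s)^{C\alpha(s)}s.$$

(b) If $d=s$ and $N=s(s+1)$, then $m_{\mathsf{bp}}(\Gamma)/m_{\mathsf{spa\&dis}}\to\infty$ as $s\to\infty$.

Part (a) determines the order of $m_{\mathsf{bp}}$ as soon as $\ln t\ge\alpha(s)^{C\alpha(s)}$. When $N\le s(d+1)$, the matrices are also noninflating on the model, and the $\ell_1$-error is robust to noise (Theorem 9). In the setting of (b) we have $t=2$, and the situation is as follows.

| Recovery scheme | Number of measurements |
|---|---|
| Stable nonconvex decoder (Fact 4) | $O(s)$ |
| Basis pursuit, exact recovery only [5] | $O(s)$ |
| Stable basis pursuit, Gaussian matrix | of order $s\ln s$ |
| Stable basis pursuit, best matrix | superlinear, at most $\alpha(s)^{O(\alpha(s))}s$ |

To our knowledge, the best earlier bound for (2) was the bound $O(s\ln(eN/s))$ inherited from ordinary sparsity. Oymak et al. [14] separate convex from nonconvex recovery of simultaneous structures for Gaussian and other specified classes of measurements. Indyk and Razenshteyn [12] prove lower bounds for block and tree models under a restricted isometry property in $\ell_1$. Part (b) covers every matrix. It is qualitative, and we do not obtain a rate of divergence.

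Section 2 collects basic facts about stability, including the first inequality in (a). Section 3 presents the construction, and Section 4 proves (b).

## 2 Preliminary Considerations on Stable Recovery

With $L:=s(t-1)$, the members of $\mathcal D$ are the sets

$$\{1+i(d+1)+k_i:\ i\in[\![0:s-1]\!]\},\qquad0\le k_0\le\dots\le k_{s-1}\le L.\tag{3}$$

The restriction to subsets of these sets is implicit in the union bound of [8, Theorem 4], and (1) requires it. Indeed, a smaller $d$-disjointed set need not extend to a member of $\mathcal D$. If all such sets were admitted, then [8, Theorem 8] applied with $\lceil s/2\rceil$ would force the order $s\ln(eN/s)$.

The three facts below follow from standard arguments.

**Fact 2.** (i) If $\|\mathbf v_S\|_1\le\|\mathbf v\|_1/4+\tau\|\mathbf{Av}\|_2$ for all $\mathbf v$ and all $S\in\mathcal D$, then
$$\|\mathbf x-\mathbf z\|_1\le4\sigma(\mathbf x)+4\tau\|\mathbf A(\mathbf x-\mathbf z)\|_2\qquad\text{whenever }\|\mathbf z\|_1\le\|\mathbf x\|_1.$$

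(ii) Suppose that (2) holds, and put $\rho:=\Gamma/(\Gamma+1)$. Let $a_q$ be the columns of the real matrix obtained by stacking $\operatorname{Re}\mathbf A$ and $\operatorname{Im}\mathbf A$. For all $S\in\mathcal D$ and $\zeta\in\{\pm1\}^S$, there is a real vector $h(S,\zeta)$ with

$$\langle h(S,\zeta),a_p\rangle=\zeta_p\quad(p\in S),\qquad|\langle h(S,\zeta),a_q\rangle|\le\rho\quad(q\notin S).\tag{4}$$

*Proof.* For (i), the vector $\mathbf v=\mathbf x-\mathbf z$ satisfies $\|\mathbf v\|_1\le2\|\mathbf v_S\|_1+2\|\mathbf x_{\overline S}\|_1$, and we insert the hypothesis.

For (ii), suppose that a real $\mathbf v\in\ker\mathbf A$ has $\|\mathbf v_S\|_1>\rho\|\mathbf v_{\overline S}\|_1$. Then $\mathbf x=\mathbf v_S+\frac{1-\rho}2\mathbf v_{\overline S}$ and $\mathbf z=\mathbf x-\mathbf v$ violate (2). So $\mathbf v_{\overline S}\mapsto-\langle\zeta,\mathbf v_S\rangle$ is a well-defined functional of norm at most $\rho$ on a subspace of $\ell_1(\overline S)$. The Hahn–Banach theorem represents it by a vector $\mathbf y$ with $\|\mathbf y\|_\infty\le\rho$. Then $(\zeta,\mathbf y)$ annihilates the real kernel, so it lies in the row space. □

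**Fact 3.** Property (2) implies $m\ge c_\Gamma\,m_{\mathsf{spa\&dis}}$.

*Proof.* We follow [9]. By [8, Lemma 7], there are $n\ge(t/(12e))^{s/2}$ members $S_i$ of $\mathcal D$ whose pairwise intersections have size less than $s/2$. The vectors $s^{-1}\sum_{p\in S_i}a_p$ lie in $\operatorname{conv}\{\pm a_q\}$. By (4), they are $(1-\rho)/2$-separated in the norm having this unit ball. Comparing volumes gives $n\le(1+4/(1-\rho))^{2m}$. Since (4) also gives $2m\ge s$, the claim follows. □

**Fact 4.** There are a matrix with $O(m_{\mathsf{spa\&dis}})$ rows and a decoder $\Delta$ such that $\|\mathbf x-\Delta(\mathbf{Ax})\|_1\le4\sigma(\mathbf x)$ for all $\mathbf x$.

*Proof.* We use the expander method of [4, 12]. By (3), the number of $r$-sets contained in a union of two members of $\mathcal D$ is at most $\binom{2s}r\binom{2st}r\le(2es/r)^{2r}t^r$.

Hash $[\![1:N]\!]$ independently at random into $D=8\lceil2+\ln t\rceil$ tables of $2^{12}s$ buckets each. Let $\mathbf A$ be the incidence matrix divided by $D$. For a given $r$-set with $r\le 2s$, the probability that at least $rD/8$ of its hash values repeat an earlier one is at most
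$$2^{rD}\big(r/(2^{12}s)\big)^{rD/8}\le\big(r/(16s)\big)^{2r}t^{-r}.$$
By the union bound, some draw avoids all these events. Ordering entries by decreasing modulus and summing by parts then gives $\|\mathbf{Az}\|_1\ge\frac34\|\mathbf z\|_1$ for $\mathbf z$ supported on such a union. Moreover, $\|\mathbf A\|_{1\to1}=1$. Minimizing $\|\mathbf{Ax}-\mathbf{Az}\|_1$ over the model therefore yields an error of at most $(1+8/3)\sigma(\mathbf x)$. □

## 3 Sufficient Number of Measurements

We shall fold $[\![1:N]\!]$ in several ways onto much smaller sets, and then apply an ordinary compressive sensing matrix to each folded vector.

Consider two finite sets $P,P'$, each with a family of subsets called admissible. A *reduction with error* $\varepsilon$ is a nonempty list of maps $\varphi:P\to P'$ such that, for every admissible $S\subseteq P$:

- each $\varphi$ is injective on $S$, and $\varphi(S)$ is admissible;
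- for each $q\notin S$, at most a fraction $\varepsilon$ of the maps satisfy $\varphi(q)\in\varphi(S)$.

Under composition, the sizes of the lists multiply and the errors add.

In a *hierarchy*, a point consists of *digits* $x_j\in X_j$, $j\in[\![1:J+1]\!]$, and *symbols* $y_j\in Y_j$ at *levels* $j\in[\![0:J]\!]$. A set is admissible if, on this set, each $y_j$ is a function of $x_{>j}:=(x_{j+1},\dots,x_{J+1})$. We require $X_j$ to have $\{0,1\}^{2^j}$ as a direct factor for $j\le J$. Moving part of a symbol to a lower level preserves admissibility.

Call a set of points $(u,\kappa)\in P_s:=[\![0:2s-1]\!]\times[\![0:s-1]\!]$ *Lipschitz* if $|\kappa-\kappa'|\le|u-u'|$ for any two of its points.

**Lemma 5.** There is an injection of $P_s$ into a hierarchy which sends Lipschitz sets to admissible sets. Here $J\le s$ and $\prod_j\operatorname{card}(X_j)\le5s$, and $y_j$ has at most $16\cdot2^j$ bits.

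*Proof.* Put $g_j=4^{2^j}$, so that $g_{j+1}=g_j^2$. Let $J$ be the largest $j\ge1$ with $g_j^3\le2s$. If there is none, take $J=0$, $x_1=u$, and $y_0=\kappa$. Otherwise, for $1\le j\le J$, set
$$u_j=\lfloor u/g_j^2\rfloor,\qquad w_j=\lfloor\kappa/g_j^2\rfloor-3u_j,\qquad\beta_j=\lfloor w_j/(4g_j)\rfloor.$$
Define $x_1=u\bmod g_1^2$, $y_0=\kappa\bmod4g_1^3$, and
$$x_{j+1}=\big(\lfloor u_j/g_j\rfloor\bmod g_j,\ u_j\bmod g_j\big),\qquad y_j=\big(u_j\bmod g_j,\ \beta_j\bmod g_j^7\big),$$
with two exceptions. The first entry of $x_{J+1}$ is not reduced modulo $g_J$. The second entry of $x_{j+1}$ is replaced by $*$ when $4g_j$ divides $w_j$. The digit sets have the required factors, and the number of digit strings is at most $4s\prod_j(1+1/g_j)\le5s$.

The digits and symbols together determine $u$. If $\kappa$ is known to lie among $4g_{j+1}^3\le g_j^7$ consecutive integers, as it is for $j=J$, then $y_j$ determines $\beta_j$. This confines $\kappa$ to $4g_j^3$ consecutive integers. Descending to $y_0$ recovers $\kappa$, so the map is injective.

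Now take two points of a Lipschitz set with the same $x_{>j}$, $j\ge1$, and write $\Delta$ for differences between them. We show by downward induction that $\Delta u_j=\Delta\beta_j=0$. By the induction hypothesis, the points share $\lfloor u_j/g_j\rfloor$. They also satisfy $|\Delta\lfloor\kappa/g_j^2\rfloor|\le|\Delta u_j|+1$.

- If $x_{j+1}$ has no $*$, then $\Delta u_j=0$ and $|\Delta w_j|\le1$. Neither value of $w_j$ is a multiple of $4g_j$, so $\Delta\beta_j=0$.
- If it has a $*$, then $|\Delta w_j|\le4|\Delta u_j|+1<4g_j$ forces $\Delta w_j=0$. Hence $3|\Delta u_j|\le|\Delta u_j|+1$, and $\Delta u_j=0$.

Finally, points of the set sharing all digits share $u$, so they coincide. □

The next step adapts a device from Ruzsa–Szemerédi graphs [15, 7, 2], namely translating by a vector on a sphere and recording an inner product. We apply it at all levels at once, without accumulating error over the levels.

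**Lemma 6.** Let $D=2^b$. At some levels $j\ge1$ of a hierarchy, write $y_j=(y_j',y_j'')$. Suppose that $y'_j$ is encoded injectively as a vector in $\mathbb Z_{\ge0}^{r_j}$ of fixed squared length $R_j\ge1$. Let $M_j\ge DR_j$ be a power of two with $r_j\log_2M_j\le2^j$. Then there is a reduction of size $D$ and error $1/D$ to the hierarchy in which each $y_j'$ is deleted and an element of $\mathbb Z/M_j\mathbb Z$ is appended at level $j-1$.

*Proof.* Identify a factor of $X_j$ with $(\mathbb Z/M_j\mathbb Z)^{r_j}$. Sums and inner products refer to this factor. For $\lambda\in[\![0:D-1]\!]$, let $\varphi_\lambda$ replace $x_j$ by $\tilde x_j=x_j+\lambda y_j'$ and append $\langle\tilde x_j,y'_j\rangle$ at level $j-1$, for all chosen $j$. On an admissible set $S$, downward induction shows that $x_{>j}$ and $\tilde x_{>j}$ determine each other. Hence $\varphi_\lambda$ is injective on $S$, and $\varphi_\lambda(S)$ is admissible.

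Suppose that $\varphi_\lambda(q)=\varphi_\lambda(p)$ with $q\notin S$ and $p\in S$. Let $j$ be the highest level with $y_j'(p)\ne y'_j(q)$. Then $p$ and $q$ agree in all digits and symbols above $j$. Every point of $S$ agreeing with $q$ on $x_{>j}$ has the symbol $y_j(p)$. It follows that $j$ and $y'_j(p)$ depend only on $q$ and $S$, and not on $\lambda$. Equality of the appended symbols reads
$$\langle x_j(q)+\lambda y'_j(q),\ y'_j(q)-y'_j(p)\rangle\equiv0\pmod{M_j}.$$
The coefficient of $\lambda$ lies in $[\![1:R_j]\!]$, so at most one $\lambda$ qualifies. □

We use two encodings, both valid when $j$ exceeds $b$ and an absolute constant.

- **(P)** Permutations of $(1,\dots,r_j)$, with $r_j=\lfloor2^j/(4j)\rfloor$ and $M_j=2^{4j}$, turn $2^j/8$ bits into $4j$ bits.
- **(U)** Unit coordinate vectors, with $r_j=\lfloor2^j/b\rfloor$ and $M_j=D$, turn up to $j/2$ bits into $b$ bits.

They are combined through a grouping recursion of the kind familiar from range queries [16]. From now on, $\alpha=\alpha(s)$.

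**Lemma 7.** Let $0<\varepsilon\le1/8$. The Lipschitz subsets of $P_s$ admit a reduction with error $\varepsilon$ and size $R$ to the subsets of a set of at most $s2^Q$ points, where $R,Q\le(\alpha/\varepsilon)^{C(\alpha+\ln(1/\varepsilon))}$.

*Proof.* We start from Lemma 5 and perform at most $K=\alpha+2177$ rounds of Lemma 6, with $D=2^b\in[K/\varepsilon,2K/\varepsilon)$. The error is at most $\varepsilon$, and $R\le D^K$.

Put $B=2048b$ and $j_0=2K+16B^2$. Move all symbols below level $j_0$ to level $0$, where they occupy $O(2^{j_0})$ bits and stay untouched. For the other symbols, we record the initial level $j\ge j_0$, called the *origin*. The current level will always be at least $j-K\ge j/2$.

Cut each symbol into $128$ pieces and treat one piece per round by (P). The symbol of origin $j$ now has $512j$ bits at level $j-1$. Likewise, $2048$ rounds of (U) leave it with at most $B$ bits at level $j-2$.

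Set $n(j)=\lfloor j/(4B)\rfloor\ge4B$. In each further round, divide the symbols into consecutive groups by increasing origin. A group starting at origin $j$ takes $n(j)$ symbols, or all that remain. Move the group to the level of its first member. It has at most $j/4$ bits, so (U) turns it into one symbol of $b$ bits, to which we assign origin $j$.

After the first such round, consecutive origins $j<j'$ satisfy $n(j')\ge n(j)+1$. By induction, after $k+1$ such rounds they satisfy $n(j')\ge F_k(n(j))$. Since $F_\alpha(2)\ge s\ge J$, at most one symbol survives $\alpha+1$ of these rounds. Thus $Q=O(2^{j_0})$, and the stated bounds follow. □

**Proposition 8.** Let $0<\varepsilon\le1/8$ and $1\le r\le s$. Let $P\subseteq[\![1:N]\!]$ be mapped injectively to triples $(u,\kappa,y)\in P_s\times[\![1:T]\!]$. Call $S\subseteq P$ *good* if $\operatorname{card}(S)\le r$, $u$ is injective on $S$, and the pairs $(u,\kappa)$ of $S$ form a Lipschitz set. There is a real matrix $\mathbf A$ with at most

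$$Cr\varepsilon^{-3}\ln T+r\ln(es/r)\,(\alpha/\varepsilon)^{C(\alpha+\ln(1/\varepsilon))}\tag{5}$$

rows such that, for all good $S$ and all $\mathbf v\in\mathbb C^N$,
$$\|\mathbf{Av}_S\|_2^2\le2\|\mathbf v_S\|_2^2,\qquad\|\mathbf v_S\|_1\le2\varepsilon\|\mathbf v\|_1+C\sqrt r\,\|\mathbf{Av}\|_2.$$

*Proof.* Take $\varphi_1,\dots,\varphi_R$ from Lemma 7. Choose a finite field whose order lies between $\max\{R,T^{1/(\varepsilon R)}\}$ and twice this number. Encode $y$ injectively as a polynomial of degree at most $\varepsilon R$, and let $c_1(y),\dots,c_R(y)$ be its values at $R$ distinct points. Put $\psi_i=(\varphi_i(u,\kappa),c_i(y))$.

These maps form a reduction with error $\varepsilon$ for the good sets. Indeed, suppose that $q\notin S$ shares $(u,\kappa)$ with some $p\in S$. Then $q$ can collide only with $p$, and the two polynomials agree at most $\varepsilon R$ times. For all other $q\notin S$, Lemma 7 applies.

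Let $n$ be the size of the common target of the $\psi_i$. There is a real matrix $\mathbf B$ with $n$ columns and $O(r\varepsilon^{-2}\ln(e+n/r))$ rows whose restricted isometry constant of order $2r$ is at most $\varepsilon/2$ [10, Theorem 9.2]. By [10, Theorem 6.13 and its proof], it satisfies
$$\|\mathbf w_I\|_1\le\varepsilon\|\mathbf w\|_1+C\sqrt r\,\|\mathbf{Bw}\|_2\qquad\text{whenever }\operatorname{card}(I)\le r.$$
Let $\boldsymbol\Psi_i$ sum the entries of a vector over each fiber of $\psi_i$, ignoring those outside $P$. Let $\mathbf A$ stack the matrices $R^{-1/2}\mathbf B\boldsymbol\Psi_i$. Since $\ln(e+n/r)\le C(\ln(es/r)+Q+\ln R)+(\ln T)/(\varepsilon R)$, the number of rows obeys (5).

The first estimate holds because each $\psi_i$ is injective on $S$. For the second, we average over $i$ the inequality
$$\|\mathbf v_S\|_1\le\|(\boldsymbol\Psi_i\mathbf v)_{\psi_i(S)}\|_1+\sum_{q\in P\setminus S,\ \psi_i(q)\in\psi_i(S)}|v_q|,$$
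and use $\|\boldsymbol\Psi_i\mathbf v\|_1\le\|\mathbf v\|_1$. □

**Theorem 9.** For all admissible $N,s,d$, some real matrix with at most $C\,m_{\mathsf{spa\&dis}}+\alpha^{C\alpha}s$ rows satisfies (2) with $\Gamma=4$. If $N\le s(d+1)$, it can be chosen so that $\|\mathbf{Av}_S\|_2\le\sqrt2\|\mathbf v_S\|_2$ for all $\mathbf v$ and all $S\in\mathcal D$, and
$$\|\mathbf x-\mathbf z\|_1\le4\sigma(\mathbf x)+C\sqrt s\,\|\mathbf A(\mathbf x-\mathbf z)\|_2\qquad\text{whenever }\|\mathbf z\|_1\le\|\mathbf x\|_1.$$

*Proof.* If $N\le s(d+1)$, then $L\le d$, so an index $1+i(d+1)+k$ occurring in (3) determines $i$ and $k$. Take $T=\lceil t\rceil$, $\kappa=\lfloor k/T\rfloor$, and $u=i+\kappa$, and let $y$ record $k\bmod T$. Every $S\in\mathcal D$ is good for $r=s$. Proposition 8 with $\varepsilon=1/8$ and Fact 2(i) conclude this case.

If $t>d+1$, then $N/s\le2t$, and an ordinary restricted isometry matrix suffices.

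In the remaining case, $N\le2s(d+1)$. For an index $n$, put $u=\lfloor(n-1)/(d+1)\rfloor$ and $H=\operatorname{dist}(n-1,(d+1)\mathbb Z)$. Then $u$, $H$, and one extra bit determine $n$. All members of $\mathcal D$ lie in $P=\{H\le L\}$. For $\ell\ge0$ with $16^\ell\le s$, let $T_\ell=16^{\ell+1}\lceil t\rceil$.

Given $S$ as in (3), call $i$ *$\ell$-regular* if $k_{i'}-k_i\le T_\ell(i'-i)$ for all $i'>i$. A greedy sweep covers the other indices by disjoint intervals $[i,i')$ with $i'-i<(k_{i'}-k_i)/T_\ell$. Their number is thus at most $L/T_\ell<s16^{-\ell-1}$. Sorting the indices by the first $\ell$ at which they are regular partitions $S$ into sets $S_\ell$ of size at most $r_\ell=\lceil s16^{-\ell}\rceil$.

Each $S_\ell$ is good for $\kappa=\lfloor H/T_\ell\rfloor$, with $y$ recording $H\bmod T_\ell$ and the extra bit. Stack the matrices given by Proposition 8 for $r_\ell$, $T=2T_\ell$, and $\varepsilon_\ell=1/(16(\ell+1)^2)$. Since $\sum_\ell2\varepsilon_\ell\le1/4$, Fact 2(i) gives (2). Finally,
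$$(\alpha/\varepsilon_\ell)^{C(\alpha+\ln(1/\varepsilon_\ell))}\le e^\ell\alpha^{C'\alpha},$$
so summing (5) over $\ell$ gives the announced number of rows. □

## 4 Necessary Number of Measurements

The lower bound uses only one feature of the model. Let $\mathcal F=\mathcal F_s$ be nonempty families of $s$-sets. We say that they have *small overlaps* if, for each $\delta>0$, there is $c>0$ such that independent uniform $S,S'\in\mathcal F$ satisfy

$$\mathbb P(\operatorname{card}(S\cap S')\ge\delta s)\le e^{-cs}\qquad\text{for all large }s.\tag{6}$$

Throughout this section, we assume (6) and fix $\rho<1$ and $w$. We suppose that, for infinitely many $s$, vectors $a_q\in\mathbb R^m$ with $m\le ws$ satisfy (4) for all $S\in\mathcal F$ and all $\zeta$. We aim for a contradiction. The idea is that a typical column essentially splits into pieces drawn from $O(s)$ possibilities. Each piece of a column outside $S$ can then be matched by a different column inside $S$, and suitable signs push the certificate above $\rho$.

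**Conventions.** As in [6], we fix a nonprincipal ultrafilter on the values of $s$. All objects are sequences indexed by $s$. Limits and $o(\cdot)$ refer to the ultrafilter, and statements need only hold on a set belonging to it. The constants $c,C>0$ may change from line to line but never depend on $s$. Euclidean norms are written $|\cdot|$.

Let $\xi=(S,p)$ be uniform in $\Xi=\{(S,p):S\in\mathcal F,\ p\in S\}$. A *field* is a map $b:\Xi\to\mathbb R^m$ with $\mathbb E|b|^2=O(1)$. Modulo null elements, the fields form a Hilbert space (an ultraproduct) for the inner product $(b,b'):=\lim\mathbb E\langle b,b'\rangle$. Its norm is written $\|\cdot\|$.

A *hint* is a function $Z$ of $S$ taking $e^{o(s)}$ values. Countably many hints have a common refinement, obtained by joining the first $n(s)$ of them with $n(s)\to\infty$ slowly enough. A *labeling* of an event is a map $\pi$ from that event to a set of $O(s)$ labels. A field is *simple* if it is a function of a hint and of a labeling of $\Xi$.

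Let $\mathcal S$ be the closed span of the simple fields, and let $P$ be the orthogonal projector onto it. Multiplication by the indicator of an event is self-adjoint and preserves $\mathcal S$, so it commutes with $P$. The same holds for multiplication by a symmetric matrix of bounded norm.

**The fields $a$, $g$, and $g^\circ$.** Put $a(S,p)=a_p$. After discarding unused columns, restricting to the span of the others, and changing coordinates, we have $\mathbb E\,aa^\top=I/m$ and $s\le m\le ws$. Then (4) gives $|h(S,\zeta)|^2\le m$. Replacing $h$ by its odd part in $\zeta$ preserves (4). The Walsh coefficients $\hat h_S(T)=\mathbb E_\zeta[h(S,\zeta)\prod_{p\in T}\zeta_p]$ then satisfy

$$\hat h_S(\emptyset)=0,\qquad\sum_{T\subseteq S}|\hat h_S(T)|^2\le m,\qquad|\langle\hat h_S(T),a_q\rangle|\le1.\tag{7}$$

The field $g(S,p)=\hat h_S(\{p\})$ has $\langle g,a\rangle=1$ everywhere and $\|g\|^2\le w$.

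Let $G_S$ be the matrix with columns $g(S,p)$, and let $\Pi_S^K$ be the spectral projector of $G_S^\top G_S$ for the eigenvalues at most $K$. The columns of $G_S\Pi_S^K$ define a field $g^K$ with $|g^K|\le\sqrt K$. These fields have orthogonal increments, so they converge to a field $g^\circ$ as $K\to\infty$. We claim that

$$(g^\circ,b)=(g,b)\qquad\text{if }b\text{ takes its values in }\operatorname{conv}\{\pm a_q\}.\tag{8}$$

Indeed, Bessel's inequality gives $|G_S^\top b(S,p)|\le1$, and $I-\Pi_S^K$ has rank at most $m/K$. Hence $|\sum_{p\in S}\langle g-g^K,b\rangle(S,p)|\le\sqrt{sm/K}$, which proves (8).

**Lemma 10.** One has $(g^\circ,Pa)=1$.

*Proof.* Put $r=a-Pa$. By (8), it suffices to prove that $(g^K,r)=0$ for every $K$. We twice use the following rank inequality (see e.g. [1]). If a kernel $k$ on $\Xi\times\Xi$ has rank at most $m$ and $\xi,\xi'$ are independent, then

$$(\mathbb E\,k(\xi,\xi))^2\le m\,\mathbb E\,k(\xi,\xi')^2.\tag{9}$$

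Let $\Pi$ be the spectral projector of $\mathbb E\,rr^\top$ for the eigenvalues above $2/m$, and let $\kappa=\lim\operatorname{rank}(\Pi)/m$. Then $2\kappa\le\|\Pi r\|^2\le\|\Pi a\|^2=\kappa$, so $\|\Pi r\|=0$. We may therefore assume that $\mathbb E\,rr^\top\preceq2I/m$.

Suppose that $(g^K,r)\ne0$. Since $g^K$ is bounded, the field $u=r\mathbf 1_{\{|r|\le M\}}\in\mathcal S^\perp$ has $(g^K,u)\neq0$ for a large constant $M$. Applying (9) to $\langle g^K(\xi),u(\xi')\rangle$ yields a set $S_0\in\mathcal F$ for which $W=G_{S_0}\Pi_{S_0}^K$ satisfies $\mathbb E|W^\top u|^2\ge c$.

For a standard Gaussian vector $\gamma\in\mathbb R^{S_0}$, put $f_\xi(\gamma)=\langle h(S_0,\operatorname{sgn}\gamma),a(\xi)\rangle$. Then $|f_\xi|\le1$ and
$$\mathbb E_\gamma\big[f_\xi\,\langle\gamma,W^\top u(\xi)\rangle\big]=\sqrt{2/\pi}\,\langle a(\xi),WW^\top u(\xi)\rangle.$$
This quantity is at most $|W^\top u(\xi)|\le M\sqrt K$. Its mean is bounded below by a positive constant, because
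$$(a,WW^\top u)=(r,WW^\top u)=\lim\mathbb E|W^\top u|^2.$$
So it is at least $c$ on an event $B$ of probability at least $c$. Let $e_\xi=W^\top u(\xi)/|W^\top u(\xi)|$ on $B$, and $e_\xi=0$ elsewhere. For some constant $c_0>0$,

$$\mathbb E_\gamma[f_\xi\langle\gamma,e_\xi\rangle]\ge c_0\quad\text{on }B,\qquad\mathbb E\,e_\xi e_\xi^\top\preceq CI/m.\tag{10}$$

We now exploit the boundedness of $f_\xi$. With $\chi$ standard normal and $R=2/c_0$, set
$$\phi(\tau)=\tau-\frac{\tau\mathbf 1_{\{|\tau|>R\}}}{\mathbb E[\chi^2\mathbf 1_{\{|\chi|>R\}}]},\qquad\Phi_\xi=\phi(\langle\gamma,e_\xi\rangle).$$
On $B$, we have $\mathbb E_\gamma[f_\xi\Phi_\xi]\ge c_0-1/R=c_0/2$. The function $\phi$ is odd and orthogonal to $\tau$ in Gaussian measure. Its Hermite expansion therefore gives $|\mathbb E_\gamma[\Phi_\xi\Phi_{\xi'}]|\le C|\langle e_\xi,e_{\xi'}\rangle|^3$.

Project the $\Phi_\xi$ onto the span of all the $f_\xi$, which has dimension at most $m$. The projections have norm at least $c_0/2$ on $B$, and projecting does not increase the Hilbert–Schmidt norm of a Gram kernel. So (9) gives $\mathbb E\langle e_\xi,e_{\xi'}\rangle^6\ge c/m$.

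On the other hand, (10) gives $\mathbb E_{\xi'}\langle e_\xi,e_{\xi'}\rangle^2\le C/m$ for every $\xi$. For a small constant $\theta>0$, the function $\omega(\xi)=\mathbb P_{\xi'}(|\langle e_\xi,e_{\xi'}\rangle|\ge\theta)$ thus satisfies $\mathbb E\,\omega\ge c/m$ and $\omega\le C/m$. In particular, $\mathbb E[1-(1-\omega)^m]\ge c$.

Drawing $m$ independent copies of $\xi'$ and including both signs, we obtain a list of at most $2m$ unit vectors with the following property. On an event of probability at least $c$, some member $e'(\xi)$ of the list has $\langle e_\xi,e'(\xi)\rangle\ge\theta$. The field equal to $We'(\xi)$ on this event and to zero elsewhere is simple. Its inner product with $u$ is positive, contradicting $u\in\mathcal S^\perp$. □

Call a labeling of an event $E$ *injective* if $p\mapsto\pi(S,p)$ is injective for each $S$. Call two labelings $\pi,\pi'$ of $E$ *transversal* if, for every hint $Z$,

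$$\mathbb E\sum_{v,v'}\mathbb P(E,\ \pi=v,\ \pi'=v'\mid Z)^2=o(1/s).\tag{11}$$

Both properties pass to subevents. By Jensen's inequality, it is enough to check (11) for the hints refining any given one.

**Lemma 11.** Let $\pi_1,\dots,\pi_k$ be labelings of $\Xi$, and let $\eta>0$. There are a hint $Z_0$ and finitely many disjoint events of total probability at least $1-\eta$ with the following properties. Each event carries at most $k$ pairwise transversal injective labelings. On that event, every $\pi_j$ is a function of $Z_0$ and of one of these labelings.

*Proof.* We discard finitely many events along the way, each of arbitrarily small probability. The hint $Z_0$ joins the finitely many hints that we retain.

First, we make $\pi_j$ injective. Let $n(S,p)$ be the number of points of $S$ having the same label as $p$. If the constant $b$ is large and $b_s\to\infty$ slowly enough, the event $\{b<n\le b_s\}$ has small probability. The labels of multiplicity above $b_s$, together with their multiplicities, form a hint, because there are only $o(s)$ of them.

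Outside $\{b<n\le b_s\}$, append to the label of $p$ its rank among the points of $S$ with that label. On this event, which is discarded at the end, use a fresh label recording the rank of $p$ in $S$. Given the hint, only $O(s)$ labels can occur, and we renumber them. We may thus assume that all the $\pi_j$ are injective.

Next, fix $i\ne j$. Call an event *linked* if, for some hint, the pair $(\pi_i,\pi_j)$ takes $O(s)$ values on the event, uniformly over the values of the hint. Finite unions of linked events are linked. Let $\beta$ be the supremum of their limiting probabilities, approached by an increasing sequence $L^1\subseteq L^2\subseteq\cdots$. For $n(s)\to\infty$ slowly enough, the event $L_{ij}=L^{n(s)}$ has limiting probability $\beta$. Hence every linked event disjoint from $L_{ij}$ has probability $o(1)$.

The labelings $\pi_i,\pi_j$ are transversal on $E=\Xi\setminus L_{ij}$. Indeed, fix a hint $Z$. For $\xi\in E$ with labels $v,v'$, put $\lambda(\xi)=s\,\mathbb P(E,\pi_i=v,\pi_j=v'\mid Z)$. Injectivity gives $\lambda\le1$. For every $\theta>0$, the event $\{\lambda\ge\theta\}$ is linked. Thus $\mathbb E[\lambda\mathbf 1_E]=o(1)$, which is (11).

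Discard $L_{ij}\setminus L^n$ for a large fixed $n$. Given the hint attached to $L^n$, at most $Cs$ pairs of labels occur on it. At most $2\theta s$ labels belong to more than $C/\theta$ of these pairs. By injectivity, the points carrying such labels have probability at most $2\theta$, and we discard them too. On the rest of $L_{ij}$, each of $\pi_i,\pi_j$ determines the other up to $O(1)$ possibilities, given $Z_0$.

Finally, partition the remaining points according to the graph with edges $\{ij:\xi\in L_{ij}\}$. On each part, join the labelings in each connected component. Following a spanning tree shows that a joined labeling takes $O(s)$ values given $Z_0$, so we can renumber them. The resulting labelings are injective and pairwise transversal. □

**Lemma 12.** Let $\pi_1,\dots,\pi_k$ be pairwise transversal injective labelings of an event $E$ on which $|a|,|g|\le M$. Every hint has a refinement $Z$ with the following property. If $P_i$ denotes conditional expectation given $(Z,\pi_i)$ on $E$, extended by zero outside $E$, then

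$$P_jP_ig^\circ=0\quad(i\ne j),\qquad\sum_{i=1}^k(P_ig^\circ,a)\le\rho\lim\mathbb P(E).\tag{12}$$

*Proof.* Make the label sets disjoint. Let $x_v(S)\in\{0,1\}$ indicate whether some $(S,p)\in E$ has the label $v$. Let $g_v(S)=g(S,p)$ for this point, with $g_v(S)=0$ if there is none. Write $\mu_v=\mathbb E[x_v\mid Z]$, so that the label $v$ has conditional probability $\mu_v/s$.

Choose $Z$ to maximize the bounded quantity $\lim s^{-1}\mathbb E\sum_v\mu_v^2$. This is possible because the quantity increases under refinement and a maximizing sequence has a common refinement. For any finer hint $Z'$, orthogonality gives

$$\mathbb E\sum_v\big(\mathbb E[x_v\mid Z']-\mu_v\big)^2=o(s).\tag{13}$$

Fix $\eta>0$ and call $v$ *light* if $\mu_v<\eta$. The points having a light label have probability $O(\eta)$.

*Orthogonality.* Let $\nu(v,v')$ be the conditional probability appearing in (11) for $\pi_i,\pi_j$. Let $b$ be $P_ig^K$ with its values on light labels of $\pi_i$ set to zero. We have $\mathbb E[g^K(g^K)^\top\mid Z]\preceq KI/s$. By the Cauchy–Schwarz inequality, the value of $P_jb$ at a label $v'$ has squared length at most
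$$\frac Ks\sum_{v\text{ not light}}\frac{\nu(v,v')^2}{(\mu_v/s)(\mu_{v'}/s)^2}.$$
The labels $v'$ that are not light therefore contribute at most $K\eta^{-2}s\,\mathbb E\sum\nu(v,v')^2=o(1)$ to $\mathbb E|P_jb|^2$. Since $|g^K|\le\sqrt K$, we get $\|P_jP_ig^K\|^2=O(K\eta)$. Letting $\eta\to0$ and then $K\to\infty$ proves the first part of (12).

*Approximate independence.* Draw $S$ and $\xi'=(S',q)$ independently, conditionally on a common value of $Z$, and write $v_i=\pi_i(\xi')$. Let $E_\eta$ consist of the points of $E$ with no light label. Put $\omega(\xi')=1/\prod_i\mu_{v_i}$ on $E_\eta$ and $\omega=0$ elsewhere. We claim that

$$\begin{aligned}\mathbb E\Big[\omega\prod_jx_{v_j}(S)\Big]&=\mathbb P(E_\eta)+o(1),\\ \mathbb E\Big[\omega\,\langle g_{v_i}(S),a_q\rangle\prod_{j\ne i}x_{v_j}(S)\Big]&=\mathbb E\big[\mathbf 1_{E_\eta}\langle P_ig,a\rangle\big]+o(1).\end{aligned}\tag{14}$$

Replacing every displayed $x_{v_j}(S)$ by $\mu_{v_j}$ gives the main terms exactly. We make the replacements one at a time. The one at index $l$ causes an error
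$$\frac1s\,\mathbb E\sum_v(x_v-\mu_v)U_v,\qquad U_v(S)=s\,\mathbb E_{\xi'}\big[\mathbf 1_{\{v_l=v\}}\,\omega'(\xi')\,Y(S,\xi')\big].$$
Here $\omega'$ is bounded and supported on $E$. The term $Y$ is a product of factors $x_{v_j}(S)$ and possibly $\langle g_{v_i}(S),a_q\rangle$, with distinct indices different from $l$. Injectivity gives $U_v=O(1)$.

We estimate all the $U_v$ from a small random sample, in the spirit of [13]. For each label $v$, draw independently a Bernoulli variable $\chi_v$ of mean $\theta$, a uniform $\tau_v\in[0,1]$, and a standard Gaussian $\gamma_v\in\mathbb R^m$. Put
$$y_v=\mathbf 1_{\{|g_v|>M\tau_v\}}\operatorname{sgn}\langle g_v,\gamma_v\rangle,\qquad\tilde x_v=\frac{\chi_vx_v}\theta,\qquad\tilde g_v=M\sqrt{\frac\pi2}\,\frac{\chi_vy_v\gamma_v}\theta.$$
For fixed $S$, the estimators $\tilde x_v,\tilde g_v$ of $x_v,g_v$ are unbiased and independent across labels. Substituting them defines $\tilde Y$ and $\tilde U_v$. Each $\tilde Y$ has second moment $O(\theta^{-k})$. Two of them are independent unless their points share a label of some index $j\ne l$. Hence (11) gives
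$$\mathbb E\sum_v(\tilde U_v-U_v)^2\le\theta^{-k}\,o(s).$$
Let $\theta\to0$ slowly. By Markov's inequality, we can fix the auxiliary variables so that this error is $o(s)$ and only $o(s)$ labels have $\chi_v=1$. Adjoining the values $(x_v,y_v)$ of these labels to $Z$ produces a hint $Z'$ that determines every $\tilde U_v$. By (13) and the Cauchy–Schwarz inequality, $\mathbb E\sum_v(x_v-\mu_v)\tilde U_v=o(s)$. The same then holds with $U_v$, which proves (14).

*Forcing the signs.* When all $x_{v_i}(S)$ equal $1$, let $p_i\in S$ be the point labeled $v_i$. Suppose that the $p_i$ are distinct and that $q\notin S$. Averaging (4) over the signs with $\zeta_{p_1}=\dots=\zeta_{p_k}=1$ gives

$$\sum_{i=1}^k\langle g_{v_i}(S),a_q\rangle\le\rho+M\sum_{I\subseteq[\![1:k]\!],\ \operatorname{card}(I)\ge2}\big|\hat h_S(\{p_i:i\in I\})\big|.\tag{15}$$

Take distinct $i,j\in I$. By (7) and the Cauchy–Schwarz inequality, the corresponding term of the last sum has mean over $\xi'$ at most $(k!\,m\sum\nu(v,v')^2)^{1/2}$. Likewise, $\mathbb P_{\xi'}(p_i=p_j)\le(s\sum\nu(v,v')^2)^{1/2}$. Both bounds have expectation $o(1)$ by (11).

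The event $q\in S$ also has probability $o(1)$. To see this, take $\delta$ and $c$ as in (6). The values of $Z$ with probability below $e^{-cs/2}$ have total probability $o(1)$. On the other values, the law of $(S,S')$ has density at most $e^{cs/2}$ with respect to an independent pair. So $\operatorname{card}(S\cap S')<\delta s$ with probability $1-o(1)$, for every $\delta>0$.

Multiply (15) by the bounded weight $\omega\prod_jx_{v_j}(S)$, take expectations, and use (14). This gives
$$\sum_i\mathbb E\big[\mathbf 1_{E_\eta}\langle P_ig,a\rangle\big]\le\rho\,\mathbb P(E)+o(1).$$
Since $|\langle P_ig,a\rangle|\le1$ by (7), we may let $\eta\to0$. Finally, (8) yields $(P_ig,a)=(g,P_ia)=(P_ig^\circ,a)$, and (12) follows. □

The three lemmas now combine to give the lower bound.

**Theorem 13.** Let the families $\mathcal F_s$ have small overlaps, and fix $\rho<1$. If vectors $a_q\in\mathbb R^{m(s)}$ satisfy (4) for all $S\in\mathcal F_s$ and all signs, then $m(s)/s\to\infty$. In particular, Theorem 1(b) holds.

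*Proof.* Otherwise, the standing assumption of this section holds for some $w$. Given $\delta>0$, choose a finite sum $b=\sum_jb_j$ of simple fields with $\|Pa-b\|\le\delta$. Apply Lemma 11 to their labelings, and adjoin their hints to $Z_0$. Discard also the points where $|a|$ or $|g|$ exceeds a large constant. This leaves disjoint events $E$ whose union $\Omega$ has probability at least $1-2\eta$.

Apply Lemma 12 on each $E$, starting from $Z_0$, and put $g^*=\sum_E\sum_iP_i^Eg^\circ\in\mathcal S$. By (12), the summands are orthogonal. Hence $\|g^*\|^2=(g^*,g^\circ)$, so $\|g^*\|\le\sqrt w$. Each $\mathbf 1_Eb_j$ is fixed by some $P_i^E$, and $P_i^Eg^*=P_i^Eg^\circ$. It follows that $(g^*,b)=(\mathbf 1_\Omega g^\circ,b)$. Using (12) again, together with Lemma 10 and $\|Pa\|\le1$, we obtain
$$\rho\ge(g^*,a)=(g^*,Pa)\ge(\mathbf 1_\Omega g^\circ,Pa)-2\delta\sqrt w\ge1-\|\mathbf 1_{\Xi\setminus\Omega}\,g^\circ\|-2\delta\sqrt w.$$
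The last norm is at most $\|g^\circ-g^K\|+\sqrt{2K\eta}$ for every $K$. Letting $\eta\to0$, then $K\to\infty$ and $\delta\to0$, gives $\rho\ge1$, a contradiction.

It remains to treat $d=s$ and $N=s(s+1)$, where $L=s$. Let $\mathcal F_s\subseteq\mathcal D$ consist of the sets (3) with $k_0=0$ and all increments $k_{i+1}-k_i$ in $\{0,1\}$. For independent $S,S'$, the size of $S\cap S'$ is the number of visits to zero, before time $s$, of a lazy symmetric random walk. The return times of this walk are independent and identically distributed with infinite mean. Having $\delta s$ visits forces the first $\lceil\delta s\rceil-1$ return times to sum to less than $s$. After truncating them so that their mean exceeds $2/\delta$, Hoeffding's inequality gives (6).

Fact 2(ii) now shows that $m_{\mathsf{bp}}(\Gamma)/s\to\infty$, while $m_{\mathsf{spa\&dis}}=s\ln(2e)$. □
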